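# Early Stopping in Deep Networks: When Training Time Is Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a network trained on noisy labels can fall, rise, and fall again, both as the model grows and as training proceeds. Nakkiran et al. conjectured that the two curves are a single phenomenon. Heckel and Yilmaz argued that the epoch-wise curve has another cause: layers are learned at different speeds. We prove that different speeds can make the conjecture exactly true.

We study gradient flow on the logistic loss, with stepsizes that decay geometrically from the output layer to the input layer. For deep linear networks that narrow gradually toward the output, trained on a Gaussian mixture with label noise, the epoch-wise test error converges to the model-wise double descent curve. The convergence is uniform over the whole run and holds for any fixed decay factor. The second descent takes place at zero training error. A one-layer model with the same speeds ends at the test error of the interpolation threshold, and a change of initialization eliminates the peak. The underlying description of the trajectory needs no assumption on the data distribution. For deep ReLU networks with strongly separated stepsizes, we prove a corresponding statement about stationary points of a sequence of growing models.

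## 1 Introduction

Consider a family of models of growing size, each trained to convergence. The test error often decreases at first, increases as the models approach the size needed to interpolate the training set, and decreases again beyond that size [Bel+19]. This is model-wise double descent. Nakkiran et al. [Nak+20] found the same shape within a single training run, with the peak near the epoch at which the noisy labels are fitted. This is epoch-wise double descent, and it decides whether one should stop early or keep training.

There are two explanations for it. Nakkiran et al. conjectured that training time sets an effective model complexity, so that one run sweeps through the model-wise curve. Heckel and Yilmaz [HY21] rejected this view. They showed that features learned at different speeds produce overlapping bias-variance tradeoffs. They also traced double descent in convolutional networks to later layers being learned faster than earlier ones.

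The conjecture faces a real obstacle. A network can plausibly behave like a larger and larger model until it fits the data. To produce the second half of the model-wise curve, it must then abandon its interpolating solution for that of a larger model, and keep doing so.

In this paper we show that deep networks with fast later layers do this. The layers start moving one after another, and the moving layers fit the features supplied by the others. The process continues after interpolation, because the logistic loss keeps the weights growing, and this growth cancels the speed advantage of the fast layers. Thus the cause identified in [HY21] can produce the behavior conjectured in [Nak+20].

### 1.1 Contributions

Our main finding is that layer-wise stepsize decay turns training time into model size.

- First, we consider deep linear networks trained on a Gaussian mixture with label noise. We prove that the epoch-wise and model-wise risk curves coincide asymptotically, uniformly in time. We locate the interpolation time and give the second descent by an explicit formula. We also show that a one-layer model with the same speeds ends at the risk of the interpolation threshold, and we show how to eliminate the peak.
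- Second, we describe the trajectory on an arbitrary training set, at finite depth and sample size. At every time, the network lies between two models of a nested family. It essentially uses only the features of the larger one, and nearly matches the loss and margin of the smaller one.
- Third, we consider fully connected and convolutional ReLU networks of any depth, with strongly separated stepsizes. If the last hidden layer separates the data at initialization, training passes through Karush–Kuhn–Tucker (KKT) points of the max-margin problems for the last layer, the last two layers, and so on.

The exact risk curve is proved for linear networks only. For ReLU networks we identify the optimality conditions satisfied along the run, but we do not compute the risk.

### 1.2 Related works

The closest work is [HY21], from which we take the idea of shaping the risk curve with layer-wise stepsizes. Its explanation has been developed for linear models [SL21, Pez+22] and for decoupled two-layer linear networks [OL24]. Exact risk curves in time are known for random features and kernels [BM21, BZ26], and the relative speeds of representation and readout are studied empirically in [Cho+26]. Stephenson and Lee [SL21] give a counterexample to the effective complexity hypothesis in its general form. Pezeshki et al. [Pez+22] doubt that the interpolation threshold has an epoch-wise counterpart. We are not aware of an earlier proof that unregularized training follows a model-wise curve through and beyond this threshold.

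The model-wise curve for linear classification was computed by Deng, Kammoun and Thrampoulidis [DKT22]. The separability threshold goes back to [Gar88, CS20]. Our formula for that curve is a variant of these results with flipped labels. What is new is that a single training run traces it.

Our proofs use ideas from the study of implicit bias. Gradient methods converge to the max-margin classifier for linear models [Sou+18] and deep linear networks [JT19], and to KKT points for homogeneous networks [LL20]. Those results describe the end of training. We use the conservation law of [ACH18, DHL18], and we adapt the monotone normalized margin of [LL20] to operator norms.

Finally, small initializations are known to produce models of growing rank before interpolation [SMG14, GBL19]. Large initializations can produce one transition from a kernel solution to a feature-learning solution after interpolation [Mor+20, Lyu+24]. Here the trajectory follows a whole family of models on both sides of the threshold.

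## 2 Early-stopped gradient flow for deep linear networks

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix.

### 2.1 Data model and risk

A clean label $\bar y$ is uniform on $\{\pm1\}$, and the input is $x\sim\mathcal N(\bar y\mu,I_d)$. The observed label is $y=\chi\bar y$, where the independent sign $\chi$ equals $-1$ with probability $p\in(0,1/2)$. We are given $n$ independent examples $(x_i,y_i)$. We write $z_i=y_ix_i$, let $Z$ be the matrix with rows $z_i^T$, and let $\bar z$ be the mean of the $z_i$.

The risk of a linear classifier $\beta\ne0$ is its error on clean labels:
$$
R(\beta)=\Phi(-\omega(\beta)),\qquad \omega(\beta)=\langle\beta,\mu\rangle/\|\beta\|,
$$
where $\Phi$ is the standard normal distribution function. The training loss is
$$
\mathcal L(\beta)=\frac1n\sum_{i=1}^n\ell(\langle z_i,\beta\rangle),\qquad \ell(u)=\log(1+e^{-u}).
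$$

### 2.2 Early-stopped network and nested models

**Network model:** We number the layers starting from the output. The network computes $W_1W_2\cdots W_Lx=\langle\beta,x\rangle$, where $W_l\in\mathbb R^{k_{l-1}\times k_l}$ and $1=k_0\le k_1<\dots<k_L=d$. The output layer starts at $W_1(0)=0$. The other layers start as independent, uniformly random matrices with orthonormal rows. All layers are trained simultaneously, without regularization:
$$
\frac{dW_l}{dt}=-\eta_l\nabla_{W_l}\mathcal L,\qquad \eta_l=\rho^{\,l},\qquad \rho\in(0,1). \tag{1}
$$
Geometric layer-wise decay of this kind is common in fine-tuning [HR18]. We write $\beta(t)$ for the classifier obtained by stopping at time $t$.

**The model-wise curve:** Model $l$ is logistic regression on the $k_l$ features $W_{l+1}(0)\cdots W_L(0)x$. Its classifiers form the row space $V_l$ of this product, and $V_1\subset\dots\subset V_L=\mathbb R^d$. Let $P_l$ be the projection onto $V_l$, and let
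$$
\kappa_l=\max_{\beta\in V_l,\ \|\beta\|\le1}\ \min_i\,\langle z_i,\beta\rangle
$$
be the margin of model $l$. If $\kappa_l>0$, let $\beta_l^*$ be the max-margin classifier in $V_l$. Otherwise let $\beta_l^*$ be the minimizer of $\mathcal L$ over $V_l$, which exists almost surely. The model-wise curve is $l\mapsto R(\beta_l^*)$.

**The clock:** Time is converted to model size using only the training loss. Define
$$
\tau(t)=1+\int_0^t\mathcal L\log(e/\mathcal L)\,dt',\qquad j(t)=\frac{\log\tau(t)}{\log(1/\rho)}, \tag{2}
$$
and set $l(t)=\min(\lceil j(t)\rceil,L)$ and $\alpha(t)=k_{l(t)}/n$. We show below that $j(t)$ increases continuously from $0$ to $\infty$. Hence $l(t)$ takes the values $1,\dots,L$ in order.

### 2.3 Risk of the early stopped network

We keep $\rho$ and $p$ fixed and let $n\to\infty$ with
$$
d/n\to\gamma,\qquad n\|\mu\|^2/d\to S\in(0,\infty),\qquad \max_l\,(k_l-k_{l-1})=o(n/\log n). \tag{3}
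$$
For evenly spaced widths, the last condition says that the depth grows faster than $\log n$.

Let $G$ be standard normal and independent of $\chi$. For $\kappa\ge0$, define
$$
H(\kappa,\omega)=\mathbb E(\kappa-\chi\omega-G)_+^2+\omega^2/S,\qquad A(\kappa)=\min_\omega H(\kappa,\omega),
$$
and let $\omega_\kappa$ be the minimizer. The function $A$ increases continuously and strictly from $\alpha^*:=A(0)\le1/2$ to infinity. Denote its inverse by $\kappa(\cdot)$, and define
$$
\bar R(\alpha)=\Phi(-\omega_{\kappa(\alpha)}),\qquad \alpha\ge\alpha^*. \tag{4}
$$

**Theorem 1.** *Assume (3) with $\gamma>\alpha^*$, and fix $\zeta>0$. The following statements hold with probability tending to one.*

*i) The epoch-wise curve is the model-wise curve:*
$$
\sup_{t>0}\ \big|R(\beta(t))-R(\beta^*_{l(t)})\big|\le\zeta .
$$

*ii) The training error is positive whenever $\alpha(t)\le\alpha^*-\zeta$, and zero whenever $\alpha(t)\ge\alpha^*+\zeta$. At every time with zero training error,*
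$$
\big|R(\beta(t))-\bar R(\max(\alpha(t),\alpha^*))\big|\le\zeta .
$$
*The function $\bar R$ decreases strictly to zero.*

*iii) Suppose that $S$ is large enough in terms of $p$ and $\zeta$, and that $\gamma$ is large enough in terms of $p$, $\zeta$ and $S$. Let $t_3$ be the infimum of the times with zero training error. There are times $t_1<t_2<t_3<t_4$ with*
$$
R(\beta(t_1))\ge\tfrac12-\zeta,\qquad R(\beta(t_2))\le\zeta,\qquad R(\beta(t_3))\ge r_p,\qquad R(\beta(t_4))\le\zeta .
$$
*Here $r_p=\Phi(-\bar\omega)>0$, where $\bar\omega$ minimizes $\mathbb E(-\chi\omega-G)_+^2$.*

For 20% label noise, $r_p\approx0.29$. The risk then falls from one half to nearly zero, is at least $0.29$ when the noisy labels are fitted, and falls to nearly zero again. The theorem holds for every fixed decay factor, for example $\rho=0.9$.

While the loss is bounded away from zero, $\tau(t)$ is of order $1+t$, so the model index is linear in $\log t$. After interpolation the clock slows down drastically, as is usual for margin maximization. Multiplying all stepsizes by a common time-dependent factor changes the speed but not the path.

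**Why depth is needed:** The linear model of [HY21] gives each feature its own stepsize. Its analog here is
$$
\frac{d\beta}{dt}=-\sum_l\eta_l(P_l-P_{l-1})\nabla\mathcal L(\beta),\qquad \beta(0)=0,\quad P_0=0. \tag{5}
$$
This model has the same classifiers, the same nested features and the same stepsizes as the network. However, it ends where the second descent of the network begins.

**Proposition 1.** *Under the assumptions of Theorem 1, the final risk $\lim_{t\to\infty}R(\beta(t))$ of the flow (5) converges in probability to $\bar R(\alpha^*)>r_p$.*

**Eliminating double descent:** One remedy proposed in [HY21] is to initialize the input layer at a smaller scale. Its limiting form removes the peak at any depth.

**Proposition 2.** *Assume (3). Let $W_L(0)=0$, and let $W_1(0),\dots,W_{L-1}(0)$ have orthonormal rows. There are $c,\gamma_0>0$, depending only on $p$ and $S$, such that the following holds with probability tending to one if $\gamma\ge\gamma_0$. For all positive stepsizes, the training loss tends to zero and $\sup_{t>0}R(\beta(t))\le\Phi(-c\sqrt\gamma)$.*

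**Intuition for Theorem 1:** Layers with $\eta_l\tau\ll1$ have hardly moved, so they act as a fixed feature map. Before interpolation, the other layers minimize the loss over these features. After interpolation, $\|W_l\|^2$ grows roughly like $1+\eta_l\tau$. The relative stepsize $\eta_l/\|W_l\|^2$ is then about $\min(\eta_l,1/\tau)$. All moving layers therefore have the same relative speed, and together they maximize the Euclidean margin. In (5) there is no such equalization, and a slow feature stays slow forever.

## 3 Early stopping on an arbitrary training set

Theorem 1 follows from a deterministic result. In this section the training set is arbitrary, and $W_2(0),\dots,W_L(0)$ are arbitrary matrices with orthonormal rows. As before, $W_1(0)=0$. Set
$$
M=\max(1,\|Z\|/\sqrt n),\qquad \nu=\min(1,\|P_1\bar z\|).
$$
We assume $\nu>0$, since otherwise the initialization is a stationary point.

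**Theorem 2.** *The clock $j(t)$ increases continuously from $0$ to $\infty$. Let $\epsilon\in(0,1/2)$ and $\Lambda=\log\frac{2nLM}{\nu\epsilon}$. There is a constant $C$, depending only on $\rho$, such that the following holds for all $t>0$ and $m\in\{1,\dots,L\}$.*

*i) If $m\ge j(t)+C\Lambda$, then $\|\beta(t)-P_m\beta(t)\|\le\epsilon\|\beta(t)\|$.*

*ii) If $u\in V_m$ and $m\le j(t)-C\Lambda(1+M\|u\|)/\epsilon$, then $\mathcal L(\beta(t))\le\mathcal L(u)+\epsilon$.*

*iii) If $\kappa_m>0$ and $m\le j(t)-C\Lambda M/(\epsilon\kappa_m)$, then $\min_i\langle z_i,\beta(t)\rangle\ge(1-\epsilon)\kappa_m\|\beta(t)\|$.*

The window around $j(t)$ is logarithmic in the depth and the sample size, and it does not depend on the widths.

The theorem determines the classifier wherever the models change slowly. For example, suppose two unit vectors in $V_m$ have margin at least $(1-\epsilon)\kappa_m>0$. Their average then has norm at least $1-\epsilon$, so they are within $\sqrt{8\epsilon}$ of each other.

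The inputs may come from any fixed feature map. If they are random ReLU features and $W_l(0)=[I\ \ 0]$ for $l\ge2$, then model $l$ is the random feature model of width $k_l$.

## 4 Early stopping in ReLU and convolutional networks

**Network model:** Let $f(x;\theta)=\langle\theta_1,\phi(x;\theta_2,\dots,\theta_L)\rangle$, where $\theta_l$ is the vector of weights of layer $l$. We assume that $f$ is locally Lipschitz and semialgebraic in $\theta$, and positively homogeneous of degree one in each $\theta_l$. This covers fully connected and convolutional networks without biases, with ReLU or leaky ReLU activations and max or average pooling.

**Training:** We start from $\theta_1(0)=0$ and arbitrary nonzero $\theta_2(0),\dots,\theta_L(0)$. We follow any solution of $d\theta_l/dt=-\rho^lg_l$, where $g=(g_1,\dots,g_L)$ lies in the Clarke subdifferential $\partial\mathcal L(\theta)$ of the average logistic loss. The clock is again (2).

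**Nested models:** Model $m$ trains layers $1,\dots,m$ and keeps the others at initialization. Consider a point $\vartheta=(\vartheta_1,\dots,\vartheta_m,\theta_{m+1}(0),\dots,\theta_L(0))$ with unit vectors $\vartheta_l$ and with $\min_iy_if(x_i;\vartheta)>0$. We call it a *KKT point of model $m$* if
$$
\vartheta_l=\sum_i\pi_iy_ig_{i,l}\qquad\text{for all } l\le m,
$$
where $g_i\in\partial f(x_i;\vartheta)$, $\pi_i\ge0$, and $\pi_i=0$ unless example $i$ has the smallest margin. These are first-order conditions for maximizing the margin of model $m$. They need not imply optimality [VSS22].

**Theorem 3.** *Fix the network, its initialization, the training set and $c_0>0$, and let $\rho\to0$. There are sets $\mathcal J_\rho\subset[1,\infty)$ whose Lebesgue measure tends to zero, such that the following holds uniformly over times with $j(t)\in[1,\infty)\setminus\mathcal J_\rho$. Let $m=\min(\lfloor j(t)\rfloor,L)$.*

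*i) For $l>m$, we have $\theta_l(t)\to\theta_l(0)$.*

*ii) If $\mathcal L>1/(en^2)$, then $g_l\to0$ for all $l\le m$.*

*iii) If $\mathcal L\le1/(en^2)$ and $\min_iy_if(x_i;\theta)\ge c_0\prod_l\|\theta_l\|$, then the weights, with layers $1,\dots,m$ normalized, approach the set of KKT points of model $m$.*

*If the initial features $\phi(x_i)$ linearly separate the training set, then $c_0$ and $\mathcal J_\rho$ can be chosen so that the premise of iii) holds at all these times.*

The case $m=L$ corresponds to the limit described by Lyu and Li [LL20]. Under the separability condition, Theorem 3 shows that the network first visits a KKT point of each of the $L-1$ smaller models, in order.

## A Proof of Theorem 2

In this appendix, $c$ and $C$ are positive constants that depend only on $\rho$ and may change from line to line. Write
$$
a_l=W_1\cdots W_l,\qquad B_l=W_{l+1}\cdots W_L,\qquad \delta_l=\|W_l-W_l(0)\|,\qquad N=\prod_l\|W_l\|,
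$$
with $a_0=1$ and $B_L=I$. If a function of $\beta$ has gradient $g$, its gradient with respect to $W_l$ is the rank-one matrix $a_{l-1}^T(B_lg)^T$. We measure progress by
$$
\Delta=\log2-\mathcal L,\qquad E=\log(e/\mathcal L),\qquad F=\log E .
$$
All three are nonnegative and nondecreasing along the flow. By (2), the flow can be written as $dW_l/d\tau=\eta_l\nabla_{W_l}F$. We also use $\|\nabla\mathcal L\|\le M$, $\|\nabla^2\mathcal L\|\le M^2$ and $\kappa_m\le\|\bar z\|\le M$.

### A.1 Preliminaries and proof of part i)

**Lemma 1.** *At all times, for every layer $q$ and every vector $g$,*
$$
\sum_l\delta_l^2/\eta_l\le\min(t\Delta,\ \tau F), \tag{6}
$$
$$
\|W_l\|^2\le C(1+\eta_l\tau)\ \text{ for all } l,\qquad W_lW_l^T\succeq(1-\rho)I\ \text{ for } l\ge2, \tag{7}
$$
$$
M\|\beta\|\ge\max(\Delta,\ E-1-\log2),\qquad \max(\log N,F)\le Ce^{\Lambda}(1+\log\tau), \tag{8}
$$
$$
\|P_qg\|\le\|B_qg\|+\sum_{l>q}\delta_l\|B_lg\|. \tag{9}
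$$

*Proof.* We have $d\Delta/dt=\sum_l\|dW_l/dt\|^2/\eta_l$ and $dF/d\tau=\sum_l\|dW_l/d\tau\|^2/\eta_l$. Cauchy–Schwarz gives (6). In particular, the flow exists for all times.

Let $\psi(x)=x\log(e/x)$ for $x\le1$ and $\psi(x)=1$ for $x\ge1$. This function is concave. From $-\ell'(u)\le\ell(u)\le e^{-u}$ we get $-u\ell'(u)\le\psi(\ell(u))$. Jensen's inequality then gives $\langle\beta,\nabla F\rangle\le1$, and hence $\|W_1\|^2\le2\eta_1\tau$.

Differentiation shows that $W_l^TW_l/\eta_l-W_{l+1}W_{l+1}^T/\eta_{l+1}$ is constant. Therefore
$$
W_{l+1}W_{l+1}^T=I+\rho\big(W_l^TW_l-W_l(0)^TW_l(0)\big).
$$
This gives the lower bound in (7). It also gives $\|W_{l+1}\|^2\le1+\rho\|W_l\|^2$, from which the upper bound follows by induction.

Convexity gives $\Delta\le\langle\bar z,\beta\rangle/2$ and $\mathcal L\ge\ell(M\|\beta\|)\ge e^{-M\|\beta\|}/2$. This is the first part of (8). The second part follows from $\|\beta\|\le N\le(C\tau)^{L/2}$.

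Finally,
$$
B_q-B_q(0)=\sum_{l>q}W_{q+1}(0)\cdots W_{l-1}(0)\,(W_l-W_l(0))\,B_l .
$$
Since $\|P_qg\|=\|B_q(0)g\|$, this proves (9). ∎

If $\tau$ were bounded, (8) would bound the loss away from zero, and (2) would force $\tau\to\infty$. Thus $j(t)\to\infty$.

For part i), note that $j(t)\le m\le L$, so $F\le Ce^{2\Lambda}$ by (8). By (6),
$$
\sum_{l>m}\delta_l\le C\sqrt{\eta_m\tau F}\le C\rho^{(m-j(t))/2}e^{\Lambda}\le\epsilon/4 .
$$
Hence $\|B_m-B_m(0)\|\le\prod_{l>m}(1+\delta_l)-1\le\epsilon/2$. Since $\beta^T=a_mB_m$, we obtain $\|\beta-P_m\beta\|\le\epsilon\|a_m\|/2$ and $\|\beta\|\ge\|a_m\|/2$. This proves part i).

### A.2 Proof of part ii) (bound on the loss)

Let $D=(-d\mathcal L/dt)^{1/2}$ and $X(t)=\eta_m^{-1/2}+\int_0^tD\,dt'$. Up to its first term, $X$ is the length of the path in the metric defined by the stepsizes. Thus $\delta_l\le\sqrt{\eta_l}\,X$, and Cauchy–Schwarz gives $X(t)\le\eta_m^{-1/2}+\sqrt t$.

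**Lemma 2.** *For all $u\in V_m$, if $\beta\ne0$, then $\mathcal L(\beta)-\mathcal L(u)\le C(1+\|u\|/\|\beta\|)\,XD$.*

*Proof.* Let $g=-\nabla\mathcal L(\beta)$ and $G_l=\|a_{l-1}\|\|B_lg\|$, so that $D^2=\sum_l\eta_lG_l^2$. Let $q\ge m$ be the largest index with $\eta_qX^2\ge1$.

For $l>q$ we have $\delta_l\le\rho^{(l-q-1)/2}$. Therefore $\|W_l\|\le2$ for $l>q$, and $\|B_l\|\le C$ for $l\ge q$. Also, $\|W_q\|\le1+\delta_q\le2\sqrt{\eta_q}X$.

For $l\ge q$, the bound $\|\beta\|\le C\|a_{l-1}\|\|W_l\|$ gives $\|\beta\|\|B_lg\|\le C\|W_l\|G_l$. Since $X$ bounds the path length, $\sum_l\delta_l^2/\eta_l\le X^2$. By (9) and Cauchy–Schwarz,
$$
\|\beta\|\|P_qg\|\le C\Big(\sqrt{\eta_q}\,XG_q+\sum_{l>q}\delta_lG_l\Big)\le CXD .
$$
Moreover, $|\langle g,\beta\rangle|\le\|W_q\|G_q\le2XD$. Convexity gives $\mathcal L(\beta)-\mathcal L(u)\le\langle g,u-\beta\rangle$, and $u\in V_q$. The claim follows. ∎

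**Leaving the initialization:** Let $T_1=1/\eta_1$ and $\Delta_1=\Delta(T_1)$. For $t\le T_1$, (6) gives $\delta_l\le\rho^{(l-1)/2}\sqrt{\Delta_1}$. Thus $\|\beta\|$ and $\|B_1-B_1(0)\|$ are at most $C\sqrt{\Delta_1}$. Since $\nabla\mathcal L(0)=-\bar z/2$, it follows that
$$
\|B_1\nabla\mathcal L(\beta)\|\ge\nu/2-CM^2\sqrt{\Delta_1}.
$$
Integrating $D^2\ge\eta_1\|B_1\nabla\mathcal L\|^2$ over $[0,T_1]$ yields $\sqrt{\Delta_1}\ge\nu/2-CM^2\sqrt{\Delta_1}$. Hence $\Delta_1\ge e^{-C\Lambda}$.

**Reaching the loss of $u$:** Suppose that $\mathcal L(\beta(T))>\mathcal L(u)+\epsilon$ for some $T\ge T_1$. On $[T_1,T]$, Lemma 2 and (8) give
$$
XD\ge\sigma\Delta,\qquad \sigma=\frac{c\,\epsilon}{1+M\|u\|}\le1 .
$$
Since $d\Delta=D\,dX$, this implies $d\log\Delta\ge\sigma\,d\log X$. As $\Delta\le1$, we get $X(T)\le2\eta_m^{-1/2}\Delta_1^{-1/\sigma}$. On the other hand, $d(X^2)/dt=2XD\ge2\sigma\Delta_1$. Combining the two bounds gives
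$$
T\le\eta_m^{-1}e^{C\Lambda/\sigma}. \tag{10}
$$
Because $\tau(T)\le1+T$, this proves part ii).

### A.3 Proof of part iii) (bound on the margin)

Write $\kappa=\kappa_m$, and let $u_0\in V_m$ be a unit vector with margin $\kappa$. Set $\mathcal L_0=1/(en^2)$.

**Crossing the interpolation threshold:** Apply the argument for (10) with $u=2u_0/\kappa$ and accuracy $1/10$. It shows that the loss is at most $1/4$ at a time $T_2\le\eta_m^{-1}e^{C\Lambda M/\kappa}$. From then on, $M\|\beta\|\ge E/4$ by (8).

The vector $u=Eu_0/\kappa$ has loss at most $e^{-E}=\mathcal L/e$. Lemma 2 therefore gives $XD\ge\sigma\mathcal L$ with $\sigma=c\kappa/M$. Until the loss reaches $\mathcal L_0$, we have
$$
dE\ge\sigma\,d\log X,\qquad d(X^2)/dt\ge2\sigma\mathcal L_0 .
$$
The first inequality gives $X\le X(T_2)\mathcal L_0^{-1/\sigma}$. The second then shows that the loss reaches $\mathcal L_0$ by time $\eta_m^{-1}e^{C\Lambda M/\kappa}$.

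From now on we use the time variable $s=\log\tau$ and write $w_l=\eta_l\tau$. For a suitable $s_0=m\log(1/\rho)+C\Lambda M/\kappa$, we have $\mathcal L\le\mathcal L_0$ and $w_m\ge1$ for all $s\ge s_0$.

**The smoothed margin:** Let $f_i$ be the output on example $i$ multiplied by $y_i$. Following [LL20], set $Q=\ell^{-1}(n\mathcal L)$.

**Lemma 3.** *Suppose $\mathcal L\le\mathcal L_0$. Then $E\ge\min_if_i\ge Q\ge E/4\ge1/2$. Moreover, $\nabla Q=\sum_i\lambda_i\nabla f_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i\ge1$, and $\nabla F=\varphi\nabla\log Q$ with $\varphi\in[1/4,1]$.*

*Proof.* Let $x=n\mathcal L\le1/(en)$. The bounds on $\min_if_i$ follow from $\mathcal L\le e^{-\min_if_i}$ and $\ell(f_i)\le x$. Since $-\ell'=1-e^{-\ell}$,
$$
\lambda_i=\frac{1-e^{-\ell(f_i)}}{1-e^{-x}},\qquad \varphi=\frac QE\cdot\frac{1-e^{-x}}x .
$$
Subadditivity of $1-e^{-x}$ gives $\sum_i\lambda_i\ge1$. The number $Q=-\log(e^x-1)$ lies between $\log(1/x)-x$ and $\log(1/x)$, and $1\le E/2\le\log(1/x)\le E$. Thus $Q/E\in[0.31,1]$. Finally, $(1-e^{-x})/x\in[0.81,1]$. ∎

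Let $U=\log(\kappa N/Q)$. Since $\|\beta\|\le N$, it suffices to prove $U\le\epsilon$.

**Decrease of $U$:** Let $g=\nabla\log Q$. Lemma 3 gives $\langle g,\beta\rangle\ge1$ and $\|P_mg\|\ge\langle g,u_0\rangle\ge\kappa/Q$. Define
$$
r_l=\|a_{l-1}\|\,\|W_l\|\,\|B_lg\|\ge\langle g,\beta\rangle\ge1 .
$$
Then $\|dW_l/ds\|=\varphi w_lr_l/\|W_l\|$ and $d\log Q/ds=\sum_l\varphi w_lr_l^2/\|W_l\|^2$. Consequently, for almost every $s$,
$$
\frac{dU}{ds}\le-J,\qquad J=\sum_lJ_l,\qquad J_l=\frac{\varphi w_l\,r_l(r_l-1)}{\|W_l\|^2}\ge c\min(1,w_l)\,r_l(r_l-1), \tag{11}
$$
where the last step uses (7).

**Motion of the slow layers:** Define
$$
v_l(s)=w_l^{-1/2}\Big(\delta_l(s_0)+\int_{s_0}^s\frac{\varphi w_l(r_l-1)}{\|W_l\|}\,ds'\Big),\qquad Y=\sum_lv_l^2 .
$$
We have $\int_{s_0}^sw_l\,ds'\le w_l(s)$. With the lower bound in (7), this gives
$$
\delta_l\le\sqrt{w_l}\,v_l+Cw_l\qquad\text{for } l\ge2. \tag{12}
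$$
Moreover, $dv_l/ds\le-v_l/2+\sqrt{J_l}$. Therefore
$$
dY/ds\le-Y+2\sqrt{YJ}\le-Y/2+2J. \tag{13}
$$

**A suboptimal margin forces progress:** We claim that for every $b\in(0,1]$,
$$
U\le C\,(b+Y+J/b). \tag{14}
$$
Let $q\ge m$ be the largest index with $w_q\ge b$. Consider the ratios $e_l=\|a_{l-1}\|\|W_l\|/\|a_l\|$. Since $1\le\langle g,\beta\rangle\le\|a_l\|\|B_lg\|$, we have $e_l\le r_l$.

For $l>q$, the singular values of $W_l$ lie within $\delta_l$ of one and are at least $\sqrt{1-\rho}$. For these layers we therefore also have $e_l\le1+C\delta_l$. Insert these bounds into the identity
$$
N\|B_lg\|=r_l\prod_{l'<l}e_{l'}\prod_{l'>l}\|W_{l'}\|,
$$
and apply (9). The result is
$$
e^U\le N\|P_qg\|\le r_1\cdots r_q\,\exp\Big(C\sum_{l>q}\delta_l\Big)\Big(1+\sum_{l>q}\delta_lr_l\Big).
$$
Taking logarithms,
$$
U\le\sum_{l\le q}(r_l-1)+C\sum_{l>q}\delta_lr_l .
$$
By (11), the first sum is at most $CJ/b$. For $l>q$, (11) gives $\sqrt{w_l}\,r_l\le\sqrt{w_l}+C\sqrt{J_l}$. Together with (12), this yields $\delta_lr_l\le C(w_l+v_l^2+J_l)$. Since $\sum_{l>q}w_l\le Cb$, claim (14) follows.

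**Concluding the proof:** Let $\Psi=U+Y/4$. By (11), (13) and (14),
$$
\frac{d\Psi}{ds}\le-\frac J2-\frac Y8\le-cb\,(\Psi-Cb).
$$
By (6), $Y(s_0)\le F(s_0)$. Hence (8) gives $\Psi(s_0)\le Ce^\Lambda(1+s_0)\le e^{C\Lambda M/\kappa}$. Choosing $b$ to be a small multiple of $\epsilon$, we obtain
$$
U\le\Psi\le\epsilon/2+\exp\big(C\Lambda M/\kappa-c\,\epsilon(s-s_0)\big).
$$
The right side is at most $\epsilon$ once $s-s_0\ge C\Lambda M/(\epsilon\kappa)$. This proves part iii). ∎

## B Proof of Theorem 1

We say that $V_l$, with $l$ depending on $n$, has *size* $\alpha$ if $k_l/n\to\alpha$. Because $V_l$ is uniformly distributed, $\|P_l\mu\|^2\to S\alpha$ in probability. We use only finitely many such subspaces at a time. We may therefore condition on the initialization and treat these limits as deterministic.

Write $Z=\boldsymbol\chi\mu^T+\Xi$, where $\boldsymbol\chi$ is the vector of label flips and $\Xi$ is an independent standard Gaussian matrix. With probability tending to one, $M$ is bounded by a constant and $\nu\ge1/n$. For a subspace $V$, let $V(b)$ be its ball of radius $b$.

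### B.1 Properties of the risk expression

Strong convexity gives
$$
H(\kappa,\omega)\ge A(\kappa)+(\omega-\omega_\kappa)^2/S. \tag{15}
$$
Let $I(x)=\mathbb E(x-G)_+$, so that $I'=\Phi$. The minimizer $\omega=\omega_\kappa$ solves
$$
\omega/S=(1-p)I(\kappa-\omega)-pI(\kappa+\omega).
$$
The right side decreases in $\omega$ and is positive at $\omega=0$. For fixed $\omega$, it tends to infinity with $\kappa$. Hence $\omega_\kappa>0$ and $\omega_\kappa\to\infty$. For $\kappa=0$ the right side vanishes at $\bar\omega$, so $\omega_0<\bar\omega$ and $\bar R(\alpha^*)>r_p$.

By implicit differentiation, $d\omega_\kappa/d\kappa$ has the sign of $(1-p)\Phi(\kappa-\omega)-p\Phi(\kappa+\omega)$. This is positive, because $(1-p)I(\kappa-\omega)>pI(\kappa+\omega)$ and $\Phi/I$ is decreasing by log-concavity of $I$. Thus $\bar R$ decreases strictly to zero.

### B.2 Properties of the nested models

**Lemma 4.** *Let $V$ have size $\alpha>0$. Fix $\kappa\ge0$ and $\zeta,b>0$. The following statements hold with probability tending to one.*

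*a) Every unit vector $\beta\in V$ with $H(\kappa,\omega(\beta))\ge\alpha+\zeta$ obeys $\frac1n\sum_i(\kappa-\langle z_i,\beta\rangle)_+\ge c$, where $c>0$ does not depend on $n$.*

*b) If $\kappa>0$ and $A(\kappa)<\alpha$, then the margin of $V$ is at least $\kappa$.*

*c) If $\alpha\le0.6$, then $\mathcal L$ is strongly convex on $V(b)$, with a modulus depending only on $b$ and $S\alpha$.*

*d) If $V'\supset V$ has size $\alpha'>\alpha$, then $\min_{V(b)}\mathcal L\le\min_{V'(b)}\mathcal L+b(2+\sqrt S)\sqrt{\alpha'-\alpha}$.*

*Proof.* We use Gordon's inequality in the form of [TOH15, Theorem 3]. Let the matrix $\Gamma$ and the vectors $g,g'$ have independent standard normal entries. Let $\psi$ be continuous, and let $u$ and $w$ range over compact sets. Then, for every real $x$,
$$
\mathbb P\Big[\min_u\max_w\ w^T\Gamma u+\psi(u,w)<x\Big]\le2\,\mathbb P\Big[\min_u\max_w\ \|u\|\langle g,w\rangle+\|w\|\langle g',u\rangle+\psi(u,w)\le x\Big].
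$$

Let $P$ project onto $V$, and let $e=P\mu/\|P\mu\|$. Write a unit vector of $V$ as $\beta=ae+\sqrt{1-a^2}\,u$, with a unit vector $u\perp e$. On $V\cap e^\perp$, the matrix $Z$ is standard Gaussian and independent of $Ze$. For fixed $a$, set
$$
T=\kappa\mathbf 1-aZe-\sqrt{1-a^2}\,g,\qquad \omega=a\sqrt{S\alpha},\qquad \xi=\sqrt{\alpha(1-a^2)} .
$$
The entries of $T$ are i.i.d., with limiting law $T_0=\kappa-\chi\omega-G$. Moreover, $H(\kappa,\omega)-\alpha=\mathbb E(T_0)_+^2-\xi^2$.

a) The sum in question equals $\max_{w\in[0,1]^n}\langle w,\kappa\mathbf 1-Z\beta\rangle$. To bound its minimum over $u$ from below, Gordon's inequality reduces us to bounding
$$
\max_{w\in[0,1]^n}\ \langle w,T\rangle-\sqrt{1-a^2}\,\|w\|\|g'\|.
$$
Take $w_i=\min((T_i)_+,K)/K$. The value is then at least $n\xi_K(\xi_K-\xi)/K-o(n)$, where $\xi_K^2=\mathbb E\min((T_0)_+,K)^2$. For large $K$, the difference $\xi_K-\xi$ is bounded away from zero on the compact set of $a$ with $H\ge\alpha+\zeta/2$. The average in a) is $M$-Lipschitz in $\beta$, so it suffices to consider a finite net of values of $a$.

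b) Choose $a$ so that $\omega=\omega_\kappa$. Apply Gordon's inequality to $\langle w,Z\beta-\kappa\mathbf 1\rangle$, now minimizing over unit vectors $w\ge0$ and maximizing over $u$. The comparison value is at least $\sqrt{1-a^2}\|g'\|-\|T_+\|$. This is positive and of order $\sqrt n$, because $\mathbb E(T_0)_+^2<\xi^2$. Thus $\|PZ^Tw\|\ge\kappa\sum_iw_i$ for all $w\ge0$. The minimax theorem gives the claim.

c) We use a counting argument as in [SCC19]. Choose an absolute constant $\delta\in(0,0.01]$ so that, for large $n$, at most $e^{n/400}$ sets of rows have cardinality $n'\ge(1-\delta)n$. For each such set, project the corresponding submatrix of $Z|_V$ orthogonally to its vector of flips. This gives a standard Gaussian matrix with $n'-1$ rows. By [DS01], except with probability $e^{-n/200}$, its smallest singular value is at least
$$
\sqrt{n'-1}-\sqrt{\dim V}-0.1\sqrt n>0.1\sqrt n .
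$$
By a union bound, every unit $u\in V$ therefore has $|\langle z_i,u\rangle|\ge0.1$ for at least $\delta n$ indices.

Also, $\|ZP\|\le(\sqrt{S\alpha}+2)\sqrt n$. For $\beta\in V(b)$, all but $\delta n/2$ indices thus obey $|\langle z_i,\beta\rangle|\le b':=b(\sqrt{S\alpha}+2)\sqrt{2/\delta}$. Hence $u^T\nabla^2\mathcal L(\beta)u\ge\delta\ell''(b')/200$.

d) Let $v$ minimize $\mathcal L$ on $V(b)$, and let $P'$ project onto $V'$. The weights $\ell'(\langle z_i,v\rangle)\in[-1,0]$ are independent of $\Xi(P'-P)$. It follows that
$$
\|(P'-P)\nabla\mathcal L(v)\|\le(1+\sqrt S)\sqrt{\alpha'-\alpha}+o(1).
$$
For $u\in V'(b)$, optimality of $v$ gives $\langle\nabla\mathcal L(v),Pu-v\rangle\ge0$. Convexity then gives $\mathcal L(u)\ge\mathcal L(v)-b\|(P'-P)\nabla\mathcal L(v)\|$. ∎

### B.3 Proof of parts i) and ii)

Take $\zeta$ small enough that $\alpha^*+\zeta<\min(\gamma,0.6)$, and fix a subspace $V^\circ$ of size $\alpha^*+\zeta$. Let $c$ be the constant in Lemma 4a for $V^\circ$, $\kappa=0$ and $\zeta$, and set $b=2/c$. Next let $h>0$ be small in terms of $\zeta$ and $b$. Fix one subspace for each size in $(0,\gamma)$ that is a multiple of $h$, together with $V_L$.

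Consider a time $t$, and write $\alpha=\alpha(t)$. Let $V^+$ be the smallest subspace on this grid of size at least $\alpha+h$, or $V_L$ if there is none. If $\alpha\ge\zeta$, let $V^-$ be the largest one of size $\alpha^-\le\alpha-h$.

By (3), the number of layers between $l(t)$ and $V^\pm$ grows faster than $\log n$, unless $V^+=V_L$. For $\epsilon\ge1/n$, we have $\Lambda=O(\log n)$. Theorem 2 and Lemma 4b therefore show that $\beta=\beta(t)$ has the following properties, simultaneously for all $t$.

- (P1) The distance from $\beta$ to $V^+$ is at most $\|\beta\|/n$.
- (P2) If $\alpha\ge\zeta$, then $\mathcal L(\beta)\le\min_{V^-(b+1)}\mathcal L+h\le1$.
- (P3) If $\alpha\ge\alpha^*+4h$, then $\beta/\|\beta\|$ has margin at least $\kappa(\alpha^--h)>0$.

For (P3), we applied Lemma 4b with $\kappa(\alpha^--h/2)$. The classifier $\beta^*_{l(t)}$ has the same three properties, after scaling it up if it separates the data. We show that any two vectors with these properties have nearly the same value of $\omega$.

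By (P1), we can apply Lemma 4a to the normalized projection of $\beta$ onto $V^+$. This changes $\omega$ and the average in that lemma by $O(1/n)$.

**Small models, $\alpha\le\zeta$:** Here (P1) gives $|\omega(\beta)|\le\sqrt{S(\zeta+2h)}+o(1)$.

**Large models, $\alpha\ge\alpha^*+4h$:** Let $\kappa=\kappa(\alpha^--h)$, so that $A(\kappa)>\alpha-3h$. By (P3) and Lemma 4a for $V^+$, with $h$ in place of $\zeta$, we have $H(\kappa,\omega(\beta))\le\alpha+4h$. Then (15) gives
$$
|\omega(\beta)-\omega_\kappa|^2\le7Sh. \tag{16}
$$

**The remaining models:** Now $V^+\subset V^\circ$. If both vectors obey $H(0,\omega(\beta))\le\alpha^*+3\zeta$, then (15) puts both values of $\omega$ within $\sqrt{3S\zeta}$ of $\omega_0$.

Otherwise Lemma 4a applies to one of them. Since $\ell(x)\ge(-x)_+$, that vector obeys $1\ge\mathcal L(\beta)\ge c\|\beta\|/2$, so $\|\beta\|\le b$.

Let $v$ minimize $\mathcal L$ on $V^+(b+1)$. By (P2) and Lemma 4d, both vectors have loss at most $\mathcal L(v)+O(\sqrt h)$, with constants independent of $h$. By Lemma 4c for $V^\circ$, the vector of norm at most $b$ is within $O(h^{1/4})$ of $v$. Hence $\|v\|\le b+1/2$, and $v$ minimizes $\mathcal L$ on all of $V^+$. Convexity gives
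$$
\mathcal L(u)-\mathcal L(v)\ge c'\min(\|u-v\|^2,\|u-v\|)\qquad\text{for all } u\in V^+,
$$
with $c'>0$ independent of $h$. Since $\mathcal L$ is $M$-Lipschitz and (P1) holds, the second vector is also within $O(h^{1/4})$ of $v$.

Finally, the gradient of $\mathcal L|_{V^+}$ at zero has norm at least $(1-2p)\sqrt{S\zeta}/2-o(1)$, and the Hessian is bounded by $M^2$. Thus $\|v\|$ is bounded below independently of $h$. The two values of $\omega$ therefore differ by $O(h^{1/4})$.

Letting $h\to0$ and then $\zeta\to0$ proves part i).

For part ii), (P3) and (16) cover the times with $\alpha\ge\alpha^*+4h$. At any other time with zero training error, Lemma 4a with $\kappa=0$ gives $H(0,\omega(\beta))\le\alpha+4h$. By (15), this forces $\alpha\ge\alpha^*-4h$ and $|\omega(\beta)-\omega_0|^2\le8Sh$. Part ii) follows from the continuity of $\bar R$.

### B.4 Proof of part iii)

Choose $t_1$ with $l(t_1)=1$. Since $k_1=o(n)$, the bound for small models gives $R(\beta(t_1))\to1/2$. Part ii) and continuity in time give $R(\beta(t_3))\to\bar R(\alpha^*)>r_p$. At a time $t_4>t_3$ with $l(t_4)=L$, the risk tends to $\bar R(\gamma)$, which is below $\zeta$ for large $\gamma$.

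It remains to find $t_2$. Choose $S_1$ with $\Phi(-\sqrt{S_1}/2)\le\zeta/2$, and consider a model $V$ of size $\alpha_1=S_1/S$. We have $\alpha^*\ge\mathbb E(-\chi\bar\omega-G)_+^2>0$ for every $S$. Thus $\alpha_1<\alpha^*$ for large $S$.

Let $b_1>0$ minimize $b\mapsto\mathbb E\,\ell(b(\chi\sqrt{S_1}+G))$, and let $e$ be as in Lemma 4. At $b_1e$, the derivative of $\mathcal L$ along $e$ tends to zero by the law of large numbers. By independence, the rest of its gradient within $V$ has norm at most $\sqrt{\alpha_1}+o(1)$.

By Lemma 4c, the modulus of strong convexity on $V(2b_1)$ depends only on $p$ and $S_1$. For large $S$, the minimizer over $V$ is therefore within $b_1/4$ of $b_1e$, and its risk is at most $\zeta/2$. Part i) transfers this bound to a time $t_2$ at which the clock points to this model. ∎

## C Proofs of the propositions

### C.1 Proof of Proposition 1

On separable data, gradient flow for logistic regression converges in direction to the minimum-norm vector whose margins are all at least one [Sou+18, LL20]. After rescaling coordinates, this shows that (5) converges in direction to the minimizer $\beta$ of
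$$
\sum_l\|(P_l-P_{l-1})\beta\|^2/\eta_l\qquad\text{subject to } Z\beta\ge\mathbf 1 .
$$
For small $h>0$, let $V_m$ and $V_{m'}$ have sizes $\alpha^*+h$ and $\alpha^*+2h$. By Lemma 4b, $\kappa_m$ is bounded away from zero. The optimal value above is at most $1/(\eta_m\kappa_m^2)$. Hence
$$
\|\beta-P_{m'}\beta\|\le\rho^{(m'-m)/2}/\kappa_m\to0,
$$
while $\|\beta\|\ge1/M$. Lemma 4a for $V_{m'}$ gives $H(0,\omega(\beta))\le\alpha^*+4h$. Since $h$ is arbitrary, (15) implies $\omega(\beta)\to\omega_0$. ∎

### C.2 Proof of Proposition 2

Constants in this proof depend only on $p$ and $S$. Let $\delta=\gamma^{-1/2}$ and $K=ZZ^T/d$, and let $\bar\chi$ be the mean of the flips. We have $\bar\chi\to1-2p$. Standard bounds on Gaussian matrices [DS01] give, with probability tending to one,
$$
\big\|K-I-(S/n)\boldsymbol\chi\boldsymbol\chi^T\big\|\le C\delta. \tag{17}
$$
For large $\gamma$, it follows that $I/2\preceq K\preceq CI$ and $\|\bar z\|\le C\sqrt\gamma$. In particular, the data are separable.

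**Reduction to one vector:** Let $e_l=(W_1(0)\cdots W_l(0))^T$ for $l<L$, with $e_0=1$. Direct substitution shows that the flow is solved by
$$
W_l=W_l(0)+(s_l-1)e_{l-1}e_l^T\quad(l<L),\qquad W_L=e_{L-1}w^T,
$$
where $s_l=(1+\eta_l\|w\|^2/\eta_L)^{1/2}$ and
$$
\beta=sw,\qquad s=\prod_{l<L}s_l\ge1,\qquad \dot w=-\eta_Ls\nabla\mathcal L(\beta).
$$
The loss decreases at rate at least $\eta_L\|\nabla\mathcal L\|^2$, so by separability it tends to zero.

We can write $w=Z^Tu$, where $u(0)=0$ and $\dot u=\lambda>0$. At each time, $\lambda_i$ is a decreasing function of $h_i$, where $h=Ku$. Let $a=\sum_iu_i$. Chebyshev's sum inequality gives $\langle w,\dot w\rangle\le\dot a\langle\bar z,w\rangle$. Hence
$$
\|w\|\le a\|\bar z\|\le C\sqrt\gamma\,a,\qquad \sqrt n\,\|u\|\le Ca. \tag{18}
$$

**Clean examples stay ahead:** Consider the cone $\{b\mathbf 1+b'\boldsymbol\chi:\ b'\ge0\}$ and the norm $(v^TK^{-1}v)^{1/2}$. Let $h^\circ=b\mathbf 1+b'\boldsymbol\chi$ be the projection of $h$ onto the cone. Let $v=h-h^\circ$, and let $D$ be its norm. Then $\frac12\,d(D^2)/dt=\langle v,\lambda\rangle$.

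The optimality conditions of the projection are $v^TK^{-1}\mathbf 1=0$ and $v^TK^{-1}\boldsymbol\chi\le0$, with equality if $b'>0$. By (17), the mean of $v$ is therefore at most $C\delta D/\sqrt n$. If $b'>0$, the same bound holds separately for its means over the clean and over the flipped examples.

Apply Chebyshev's sum inequality to the whole sample if $b'=0$, and to each of the two groups if $b'>0$. In both cases, $\langle v,\lambda\rangle\le C\delta\dot aD/\sqrt n$. Thus $D\le C\delta a/\sqrt n$ at all times.

**Bound on the risk:** Since $\langle\boldsymbol\chi-\bar\chi\mathbf 1,h^\circ\rangle\ge0$, we obtain $\langle\boldsymbol\chi-\bar\chi\mathbf 1,Ku\rangle\ge-C\delta a$. By (17) and (18),
$$
\big(1+S(1-\bar\chi^2)\big)\langle\boldsymbol\chi,u\rangle\ge(\bar\chi-C\delta)\,a .
$$
For large $\gamma$, it follows that
$$
\langle w,\mu\rangle=\|\mu\|^2\langle\boldsymbol\chi,u\rangle+\langle\Xi\mu,u\rangle\ge(c\gamma-C\sqrt\gamma)\,a .
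$$
Together with (18), this gives $\omega(\beta(t))\ge c\sqrt\gamma$ for all $t>0$. ∎

## D Proof of Theorem 3

Constants here may depend on everything except $\rho$ and $t$. Let $\Omega=\log(1/\rho)$, so that $ds=\Omega\,dj$.

The Clarke subdifferential obeys the chain rule along the flow for almost every time [Dav+20]. Euler's identity $\langle g_{i,l},\theta_l\rangle=f(x_i;\theta)$ holds for every $g_i\in\partial f(x_i;\theta)$. The arguments for (6)–(8) therefore give
$$
\|\theta_l-\theta_l(0)\|^2\le\eta_l\tau F,\qquad \|\theta_l\|^2\le\|\theta_l(0)\|^2+2\eta_l\tau,\qquad F\le C(1+\log\tau).
$$
Lemma 3 also applies, with gradients replaced by the subgradients that drive the flow. We put the clock values at which the chain rule fails, which form a null set, into $\mathcal J_\rho$.

**Part i):** Add to $\mathcal J_\rho$ all values within $\Omega^{-1/2}$ of $\{1,\dots,L\}$. At the remaining values, for $l>m$,
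$$
\|\theta_l-\theta_l(0)\|^2\le C\,\Omega\,e^{-\sqrt\Omega}\to0 .
$$

**Part ii):** For $l\le m$ we have $\eta_l\tau\ge1$. Since $\mathcal LE\le1$, it follows that $dF/dj\ge\Omega\sum_{l\le m}\|g_l\|^2$. While $\mathcal L>\mathcal L_0$, the function $F$ is bounded. In this phase, the sum therefore exceeds $\Omega^{-1/2}$ only on a set of clock values of measure $O(\Omega^{-1/2})$. Add this set to $\mathcal J_\rho$.

**Part iii):** Let $t_0$ be the first time at which the premise holds, and let $\Gamma=Q/\prod_l\|\theta_l\|$. Lemma 3 gives $\Gamma(t_0)\ge c_0/4$, and homogeneity gives $\Gamma\le C$.

For $t\ge t_0$, the flow is $d\theta_l/ds=\varphi\eta_l\tau h_l$, where $h=\sum_i\lambda_iy_ig_i/Q$ and $g_i\in\partial f(x_i;\theta)$. The number $r=\langle h_l,\theta_l\rangle=\sum_i\lambda_if_i/Q$ does not depend on $l$ and is at least one. Set
$$
e_l=\Big\|\,\|\theta_l\|h_l-\frac{\theta_l}{\|\theta_l\|}\Big\|.
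$$
Then $e_l^2=\|\theta_l\|^2\|h_l\|^2-2r+1\le\|\theta_l\|^2\|h_l\|^2-r$. Consequently,
$$
\frac{d\log\Gamma}{dj}=\Omega\sum_l\frac{\varphi\eta_l\tau}{\|\theta_l\|^2}\big(\|\theta_l\|^2\|h_l\|^2-r\big)\ge c\,\Omega\sum_{l\le m}e_l^2 .
$$
Thus $\Gamma$ is nondecreasing, and $\sum_{l\le m}e_l^2\le\Omega^{-1/2}$ outside a set of measure $O(\Omega^{-1/2})$. Add this set to $\mathcal J_\rho$.

At a remaining time, let $\vartheta$ be the weights with layers $1,\dots,m$ normalized. Let $\Pi=\prod_{l\le m}\|\theta_l\|$ and $\pi_i=\lambda_i\Pi/Q$. By homogeneity, there are $\hat g_i\in\partial f(x_i;\vartheta)$ with
$$
\Big\|\vartheta_l-\sum_i\pi_iy_i\hat g_{i,l}\Big\|=e_l\to0\qquad\text{for } l\le m .
$$
The margins of $\vartheta$ are $f_i/\Pi\ge Q/\Pi$. By part i), $Q/\Pi=\Gamma\prod_{l>m}\|\theta_l\|$ is bounded away from zero. Moreover,
$$
\sum_i\pi_i\,\frac{f_i}\Pi=r\le1+e_1,\qquad \sum_i\pi_i\,\frac{f_i-Q}\Pi=r-\sum_i\lambda_i\le e_1 .
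$$
Hence the multipliers are bounded, and in the limit they vanish unless the margin is smallest. The Clarke subdifferential is locally bounded and has a closed graph. Every limit point of $\vartheta$ is therefore a KKT point of model $m$. Compactness makes the convergence uniform.

**Separable initial features:** Fix $T$. Up to time $T/\eta_1$, the layers $l\ge2$ move by at most $\sqrt{\rho T}$. For small $\rho$, the features thus remain separable with at least half their initial margin. It follows that $\|g_1\|\ge c$ as long as $\mathcal L\ge\mathcal L_0$, where $c$ does not depend on $T$.

For a sufficiently large $T$, independent of $\rho$, the loss therefore reaches $\mathcal L_0$ by time $T/\eta_1$. At that time the weights are bounded, $Q\ge1/2$, and $j(t)\le1+O(1/\Omega)$. Hence $\Gamma$ is bounded below by some $c_0>0$. Since $\Gamma$ is nondecreasing, the premise of iii) holds from then on. ∎
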